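# The Price of Calibration on Atypical Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuksekgonul et al. measure calibration error separately on samples from common and from rare classes. This conditions on the true label, so even the Bayes posterior can fail the test. We ask how accurate a predictor can be if it must pass. For any number of classes and any grouping of them, we identify a quantity $H$, the expected square root of an atypicality-weighted error probability. Every predictor has error plus worst-group calibration error at least $H^2/8$. If a constant fraction of each group can be labelled with certainty, an explicit recalibration has *zero* calibration error in every group and exceeds the Bayes error by $O(H^2)$. The constants do not depend on the number of classes. For two classes we find the exact optimum: the Bayes threshold is clipped to an interval, and clipping forces a temperature of exactly 2 on one side. For Gaussian classes with shared covariance we determine all attainable error exponents. In that model, two rare classes that resemble each other limit the accuracy on a common class that resembles neither.

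## 1 Introduction

A statement of confidence can be checked against different populations. Suppose a dermatologist reports being 90% sure on a set of cases. The clinic wants 90% of those diagnoses to be right. A patient with a rare melanoma wants 90% of them to be right among the people who have that disease. Statisticians know the second demand as *conditional confidence* [2].

Yuksekgonul, Zhang, Zou and Guestrin [1] evaluate deep classifiers in this way. They define class atypicality as $a_Y(y)=-\log\mathbb P(Y=y)$, group test samples by the atypicality of their class, and report the calibration error of each group. Their Atypicality-Aware Recalibration (AAR) lowers these errors, but a gap remains. For ResNeXt50 on ImageNet-LT, it leaves 0.013 in the most common group and 0.082 in the rarest.

Better probability estimates need not close such a gap. Take uninformative inputs and class probabilities 0.9 and 0.1. The Bayes predictor always reports confidence 0.9 and is always wrong on the rare class. A fair coin with confidence $1/2$ is perfectly calibrated on both classes. This leads to our question: *how much accuracy must a model give up to be calibrated at every level of class atypicality?*

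**Contributions:**

**1. Understand the Obstruction:** We prove a lower bound on error plus calibration error that holds for every distribution and every predictor. It gives a floor for all recalibration methods that keep the predicted label (§3).

**2. Attain Exact Calibration:** We introduce *Square-Root Recalibration*, which matches the lower bound up to a constant when each group has a constant fraction of easy inputs. For two classes we solve the problem exactly, without that assumption (§4).

**3. Solve the Gaussian Model:** For the class-conditional model used in [1] to estimate atypicality, we characterize the attainable error exponents. We also find the sharp amount of class imbalance up to which calibration never costs anything in the exponent (§5).

To our knowledge, the cost of this kind of calibration had not been determined for general multiclass problems. Earlier optimality results concern two hypotheses or symmetric problems (§6).

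## 2 Interpreting Calibration on Atypical Classes

**Formalizing the Problem:** Let $Y\in\{1,\dots,K\}$ with $K\ge2$. The input $X$ is whatever the predictor may use. For a post-hoc method, it can consist of a model's logits and input atypicality.

The classes are partitioned into groups, for example into quantiles of $a_Y$ on the training set. Write $g(y)$ for the group of $y$. Under the test distribution, let $\pi_g=\mathbb P(g(Y)=g)>0$ and $\mathbb P_g=\mathbb P(\,\cdot\mid g(Y)=g)$.

A *predictor* computes a label $\hat Y$ and a confidence $C\in[0,1]$ from $X$ and an independent random seed. Its error is $\mathrm{Err}=\mathbb P(\hat Y\ne Y)$. The Bayes error is $\mathrm{Err}^*$.

**Definition 2.1 (Class Calibration).** The calibration error of group $g$ is
$$\mathrm{CE}_g=\mathbb E_g\big|\mathbb P_g(\hat Y=Y\mid C)-C\big|.$$
A predictor is *class-calibrated* if $\mathrm{CE}_g=0$ for every $g$. The infimum of the errors of such predictors is $\mathrm{Err}_{\rm cal}$.

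This is the unbinned form of the metric in [1]. By linearity, a predictor is class-calibrated exactly when its confidence stays calibrated under every change of the group proportions.

**Removing Underconfidence:** Call a predictor *conservative* if $\mathbb P_g(\hat Y=Y\mid C)\ge C$ for every $g$.

**Lemma 2.2.** *A conservative predictor with countably many confidence values can be turned into a class-calibrated predictor whose error on each group $g$ is at most the original $\mathbb E_g[1-C]$.*

The lemma gives a baseline. Report the accuracy of the worst group as a constant confidence, and lower every other group to that accuracy. We will see that one can often do much better.

## 3 Understanding the Cost of Class Calibration

**Locating the Errors:** For a classifier $h$, let
$$q_g(x)=\frac{\mathbb P\big(Y\ne h(x),\ g(Y)=g\mid X=x\big)}{\pi_g}.$$
Then $\mathbb E\,q_g(X)$ is the error rate of $h$ on group $g$. For a probability vector $w$ over the groups, put $q_w=\sum_g w_gq_g$.

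**Definition 3.1 (Error Spread).** The error spread of $h$ is
$$H(h)=\max_w\ \mathbb E\sqrt{q_w(X)}.$$
We write $H$ for the error spread of a Bayes classifier.

Suppose a group has error rate $e$, and its errors lie evenly over a fraction $s$ of the population. Then $(\mathbb E\sqrt{q_g})^2=es$. Errors on a rare class therefore count for little when they occur on unusual inputs. They count fully when they hide among ordinary inputs.

**Theorem 3.2.** *Consider any predictor, and let $\varepsilon=\max_g\mathrm{CE}_g$. For every classifier $h$,*
$$H(h)\le\sqrt{\mathrm{Err}+\varepsilon}+\sqrt{\varepsilon}+\sqrt{\mathbb P(\hat Y\ne h(X))}.\tag{1}$$
*In particular,*
$$\mathrm{Err}+\varepsilon\ \ge\ \max\{\mathrm{Err}^*,\ H^2/8\}.\tag{2}$$
*If $\hat Y=h(X)$ and $H(h)^2>\mathrm{Err}(h)$, then*
$$\varepsilon\ \ge\ \frac{\big(H(h)^2-\mathrm{Err}(h)\big)^2}{4H(h)^2}.\tag{3}$$

Bound (3) applies to temperature scaling [15], with any dependence of the temperature on $X$, and no amount of calibration data removes it. Bound (2) also covers methods such as AAR that change the label. All proofs are in Appendix A.

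## 4 Using Error Spread to Improve Recalibration

### 4.1 Square-Root Recalibration

When a rare group suffers errors at some confidence level, it needs enough correct predictions at that same level. We take them from its easy inputs.

**Definition 4.1 (Easy Inputs).** A problem has *$(\gamma,\xi)$-easy inputs*, for $\gamma,\xi>0$, if some classifier $f$ that may abstain satisfies, for every $g$,
$$\mathbb P_g(f(X)=Y)\ge\gamma,\qquad \mathbb P_g(f(X)\text{ is a wrong label})\le\gamma\xi.$$

Given a classifier $h$, let $w$ attain $H(h)$. The method has three steps.

1. Let $V(x)$ be the smallest multiple of $\xi$ that is at least $\max\{2\xi,\ 2H(h)\sqrt{q_w(x)}/\gamma\}$. By default, predict $h(x)$ with confidence $1/(1+V(x))$.
2. Randomly distribute some predictions of $f$ over the confidence levels, so that no group is overconfident. The probabilities solve the linear system (6).
3. Apply Lemma 2.2.

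Apart from rounding and the floor $2\xi$, the first step is
$$\operatorname{logit}C(x)=-\frac12\log\sum_{y\ne h(x)}e^{S_y}\,\mathbb P(Y=y\mid X=x)+\text{const},\qquad S_y=\log\frac{w_{g(y)}}{\pi_{g(y)}}.$$
Like AAR, this has a temperature and class offsets. Here the temperature is 2. When each class is its own group, $S_y$ is the test-time class atypicality plus $\log w_y$.

**Theorem 4.2.** *If the problem has $(\gamma,\xi)$-easy inputs, Square-Root Recalibration is class-calibrated and has error at most $\mathrm{Err}(h)+2H(h)^2/\gamma+3\xi$. Consequently,*
$$\max\Big\{\mathrm{Err}^*,\frac{H^2}{8}\Big\}\ \le\ \mathrm{Err}_{\rm cal}\ \le\ \mathrm{Err}^*+\frac{2H^2}{\gamma}+3\xi.\tag{4}$$

For constant $\gamma$ and $\xi=O(\mathrm{Err}^*+H^2)$, the best error is thus of order $\mathrm{Err}^*+H^2$, whatever the number of classes or their frequencies. By (2), allowing calibration errors much smaller than this improves it by at most a constant factor. The dependence on $\gamma$ and $\xi$ is also optimal.

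**Proposition 4.3.** *Let $0<\theta\le\gamma\le1/4$ and $0<\xi\le1/4$. There is a sequence of three-class problems with $(\gamma,\xi)$-easy inputs along which $\mathrm{Err}^*\to0$, $H^2\to\theta/2$, and*
$$\liminf\mathrm{Err}_{\rm cal}\ge\tfrac1{32}\max\{\theta/\gamma,\ \xi\}.$$

**Implementation Details:** The true posterior is not needed for calibration. Fix a binning $T(X)$ with $m$ values that records the group of $h(X)$ and the group (or abstention) of $f(X)$. Define $q_g$ by conditioning on $T$. The method then uses $\mathbb P_g$ only through the law of $(T,\mathbf 1\{h=Y\},\mathbf 1\{f=Y\})$, which has at most $4m$ atoms.

Run the method on the empirical laws of $n_g$ held-out samples per group, with empirical $\gamma$ and $\xi$. If no positive $\gamma$ is available, guess uniformly with confidence $1/K$. The empirical calibration errors are zero, and for a fixed predictor $\mathrm{CE}_g$ is 1-Lipschitz in the $\ell_1$ distance between these laws. Hence $\mathbb E[\mathrm{CE}_g]\le2\sqrt{m/n_g}$.

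### 4.2 Case Study: The Exact Optimum for Two Classes

Let two classes, each its own group, have positive densities $p_1,p_2$. Assume that $\ell(X)=\log(p_1/p_2)(X)$ has no atoms. For a set $A$ of inputs, define
$$\underline m(A)=\int_A\sqrt{p_1p_2},\qquad \overline m(A)=\sqrt{\mathbb P_1(A)\,\mathbb P_2(A)},\qquad \rho=\int\sqrt{p_1p_2}.$$
Let $h_t$ predict class 1 when $\ell>t$. The Bayes threshold is $t^*=\log(\pi_2/\pi_1)$, the difference of the two class atypicalities.

**Theorem 4.4.**

*(a) A classifier with decision regions $A_1,A_2$ admits a class-calibrated confidence if and only if*
$$\underline m(A_1)\le\overline m(A_2)\quad\text{and}\quad\underline m(A_2)\le\overline m(A_1).\tag{5}$$

*(b) The thresholds $t$ for which $h_t$ satisfies (5) form a nonempty compact interval $[t_-,t_+]$ that does not depend on $\pi$. The point of this interval closest to $t^*$ attains $\mathrm{Err}_{\rm cal}$. Moreover,*
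$$\max\{\mathrm{Err}^*,\rho^2/4\}\le\mathrm{Err}_{\rm cal}\le\mathrm{Err}^*+2\rho^2.$$

*(c) If $t^*<t_-$, every optimal class-calibrated predictor uses the labels of $h_{t_-}$. When it predicts class 1, almost surely*
$$\operatorname{logit}C=\frac{\ell(X)}{2}+\frac12\log\frac{\mathbb P_2(\ell\le t_-)}{\mathbb P_1(\ell\le t_-)}.$$
*The case $t^*>t_+$ is symmetric.*

Once a class is rare enough, temperature 2 is therefore forced on predictions of the common class, whatever the two densities are. On predictions of the rare class, our optimal predictor draws its confidence at random.

For example, take $N(-1,1)$ and $N(1,1)$ with probabilities 0.99 and 0.01. The Bayes boundary is at $x\approx2.30$, with error about 0.95%. Condition (5) stops the boundary at $x\approx0.11$, so the best class-calibrated error is about 13.4%.

## 5 Calibrating Gaussian Classes

Theorem 4.2 leaves a gap when some classes have few easy inputs. The effect can be severe. If classes 2 and 3 are separate groups with the same distribution, their accuracies given $C$ sum to at most 1. Class calibration then forces $C\le1/2$ on their inputs. If all densities are positive, *every* class has error at least $1/2$. We now quantify this effect.

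**Data Generative Model:** Each class is its own group, and $X\mid Y=y\sim N(\mu_y,\sigma^2I_d)$ with distinct means. Any shared covariance has this form after whitening. We fix the means and let $\sigma\to0$.

Call $r\in[0,\infty)^K$ *attainable* if there are class-calibrated predictors with
$$\mathbb P_y(\hat Y\ne y)\le\exp\Big(-\frac{r_y^2-o(1)}{2\sigma^2}\Big)\quad\text{for all }y.$$
Without calibration, the condition is that the open balls $B(\mu_y,r_y)$ are disjoint (compare [14]). Below we regard $\mathbb R^d$ as a hyperplane in $\mathbb R^{d+1}$.

**Theorem 5.1.** *The vector $r$ is attainable if and only if, for every $s\in(0,\max_yr_y)$, there are radii $b_y\ge r_y$ and points $z_k\in\mathbb R^{d+1}$ such that, for all $k\ne y$:*

*(i) $|z_k-\mu_k|^2\le b_k^2-s^2$;*

*(ii) $|z_k-\mu_y|\ge b_y$;*

*(iii) $\sqrt{r_k^2-s^2}+b_y\le|\mu_k-\mu_y|$ whenever $r_k>s$.*

Here $s$ indexes a confidence level, and $b_y$ measures the errors that class $y$ suffers at that level. The inputs near $z_k$ supply the correct predictions that class $k$ needs there. Those inputs also cause errors for the other classes, which then need more correct predictions of their own.

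**Corollary 5.2.**

*(a) Let $\Delta$ be the smallest distance between two means, and let $\pi_y\propto e^{-\alpha_y/(2\sigma^2)}$ with $\min_y\alpha_y=0$. If $\max_y\alpha_y\le(\sqrt2-1)\Delta^2$, then $\log\mathrm{Err}_{\rm cal}/\log\mathrm{Err}^*\to1$. The constant $\sqrt2-1$ cannot be increased.*

*(b) Let $K=3$, $|\mu_2-\mu_3|=\Delta$, and $|\mu_1-\mu_2|=|\mu_1-\mu_3|=D\ge2\Delta$. The infimum of the error on class 1 over class-calibrated predictors is*
$$\exp\Big(-\frac{\Delta(D-\Delta)+o(1)}{\sigma^2}\Big).$$

By (a), calibration preserves the Bayes exponent while the class atypicalities differ by at most $\sqrt2-1$ times the smallest KL divergence between classes. In (b), the nearest-mean rule has exponent $D^2/8$ on class 1. Under class calibration, the best exponent grows only linearly in $D$, with a slope set by the distance between the two *other* classes.

## 6 Additional Related Work

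**Conditional Confidence:** The closest work is by Kiefer [2], Brown [3], and Berger, Brown and Wolpert [4]. For singleton groups, our conservative predictors are their guaranteed conditional confidence procedures. Pairing observations from the two decision regions to equalize conditional error rates is an idea from that literature. The construction for Theorem 4.4(a) in the case $\underline m(A_1)=\underline m(A_2)$ should be credited to it. We add the criterion for an arbitrary classifier, the most accurate solution, and the multiclass results. Class calibration implies $\mathbb E_g[\mathbf 1\{\hat Y\ne Y\}/(1-C)]\le1$, a type of e-value inequality that Grünwald [5] connects to conditional testing. Theorem 3.2 rests on a robust form of it.

**Calibration and Fairness:** Calibration is known to conflict with constraints that condition on the outcome [6, 7]. Those results concern groups visible in the input. Randomized relabelling [8] and randomly withholding information [7] come from the same literature, and we use both. Multicalibration [11] and top-label calibration [10] condition on functions of the input, so the Bayes posterior satisfies them. Recalibration under label shift usually estimates the new class proportions [9]. Label-conditional prediction sets [12] fix a coverage level and vary the set. Definition 4.1 is a group-level version of the anchor-point assumption from learning with label noise [13].

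## 7 Conclusion

Calibration on atypical classes is a different goal from estimating probabilities well, and it has a cost in accuracy. When every group has enough easy inputs, the cost depends on how widely each group's errors are spread over the population, and a temperature of 2 is optimal up to a constant. Without easy inputs, confusion among rare classes also limits the common ones. Calibration errors reported by class atypicality should therefore be read against these floors.

## A Proofs

We repeatedly use that a class-calibrated predictor has error $\mathbb E_g[1-C]$ on group $g$.

### A.1 Proof of Lemma 2.2

Treat each confidence value $c$ separately. If $c<1/K$, replace the prediction by a uniform label with confidence $1/K$. This is calibrated in every group and only decreases $1-C$.

Now let $c\ge1/K$. If the predicted label lies in group $g$, replace it by a uniform label with probability $t_g$. Call the result $\hat Y_t$, and set
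$$F_g(t)=\mathbb P_g(\hat Y_t=Y,\ C=c)-c\,\mathbb P_g(C=c).$$
If $t_g=0$, no correct prediction on group $g$ is lost, so $F_g(t)\ge0$. If $t_g=1$, a prediction on group $g$ can be correct only through a uniform draw, so $F_g(t)\le0$.

The Poincaré–Miranda theorem states that a continuous map on a cube with these signs on opposite faces has a zero. Use such a zero for each $c$. The resulting predictor is class-calibrated, and its confidence is never below the original one. ∎

### A.2 Proof of Theorem 3.2

Let $\mathcal E=\{\hat Y=h(X)\}$, and define
$$m_g(C)=\frac{\mathbb P(g(Y)=g\mid C)}{\pi_g},\qquad\delta_g(C)=\big|\mathbb P_g(\hat Y=Y\mid C)-C\big|.$$
Then $\mathbb E\,m_g=1$ and $\mathbb E[m_g\delta_g]=\mathrm{CE}_g$. Since $Y$ is independent of the seed given $X$,
$$\mathbb E[q_g(X)\mathbf 1_{\mathcal E}\mid C]\le\frac{\mathbb P(\hat Y\ne Y,\ g(Y)=g\mid C)}{\pi_g}\le m_g\,(1-C+\delta_g).$$
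Average with weights $w$. Conditional Jensen, subadditivity of the square root and Cauchy–Schwarz give
$$\mathbb E[\sqrt{q_w}\,\mathbf 1_{\mathcal E}]\le\mathbb E\sqrt{(1-C)\sum_gw_gm_g}+\mathbb E\sqrt{\sum_gw_gm_g\delta_g}\le\sqrt{\mathbb E[1-C]}+\sqrt\varepsilon.$$
Also $\mathbb E[1-C]\le\mathrm{Err}+\sum_g\pi_g\mathrm{CE}_g\le\mathrm{Err}+\varepsilon$. Since $\mathbb E\,q_w\le1$, we have $\mathbb E[\sqrt{q_w}\,\mathbf 1_{\mathcal E^c}]\le\sqrt{\mathbb P(\mathcal E^c)}$. Adding the two parts proves (1).

For a Bayes classifier $h$, we have $\mathbb P(\mathcal E^c)\le\mathrm{Err}+\mathrm{Err}^*\le2\,\mathrm{Err}$. Moreover $\sqrt\varepsilon+\sqrt{2\,\mathrm{Err}}\le\sqrt{3(\mathrm{Err}+\varepsilon)}$. So $H^2\le(1+\sqrt3)^2(\mathrm{Err}+\varepsilon)$, which gives (2).

If $\hat Y=h(X)$, then (1) implies $H(h)^2-2H(h)\sqrt\varepsilon\le\mathrm{Err}(h)$, which gives (3). ∎

### A.3 Proof of Theorem 4.2

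In this proof, write $H$ for $H(h)$.

**Step 1: The error budget.** We claim that $\mathbb E[q_g/(\gamma V)]\le1/2$ for every $g$. If $H=0$, all $q_g$ vanish and the claim holds. Otherwise, optimality of $w$ gives $\mathbb E\sqrt{q_w+uq_g}\le H\sqrt{1+u}$ for $u>0$. Subtracting $H=\mathbb E\sqrt{q_w}$ and dividing by $u$ yields
$$\mathbb E\,\frac{q_g}{\sqrt{q_w+uq_g}+\sqrt{q_w}}\le\frac H2,$$
with $0/0=0$. Monotone convergence as $u\downarrow0$ gives $\mathbb E[q_g/\sqrt{q_w}]\le H$. The claim follows from $\gamma V\ge2H\sqrt{q_w}$. The definition of $V$ also gives $\mathbb EV\le2\xi+2H^2/\gamma$.

**Step 2: Distributing the easy inputs.** Let $f$ abstain further, with a probability that depends on the group of its output, so that $\mathbb P_g(f(X)=Y)=\gamma$ for every $g$. Define
$$B_{gg'}=\mathbb P_g(f(X)\text{ is a wrong label in group }g'),\qquad \beta_g(v)=\mathbb P_g(h(X)\ne Y,\ V(X)=v).$$
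The row sums of $B$ are at most $\gamma\xi$. For each level $v\in\{2\xi,3\xi,\dots\}$, the system
$$\gamma v\,t(v)=\beta(v)+B\,t(v)\tag{6}$$
therefore has the nonnegative solution
$$t(v)=\sum_{i\ge0}\Big(\frac B{\gamma v}\Big)^i\frac{\beta(v)}{\gamma v}\ \le\ \sum_{i\ge0}\Big(\frac B{2\gamma\xi}\Big)^i\frac{\beta(v)}{\gamma v},$$
where the inequality is entrywise. By Step 1, $\sum_v\beta_g(v)/(\gamma v)=\mathbb E[q_g/(\gamma V)]\le1/2$. The matrix $B/(2\gamma\xi)$ has row sums at most $1/2$. Hence $\sum_vt_g(v)\le1$.

If $f(X)$ is a label in group $g$, output it at level $v$ with probability $t_g(v)$. In all remaining cases, output $h(X)$ at level $V(X)$. At level $v$, report $C=1/(1+v)$.

**Step 3: The predictor is conservative.** Under $\mathbb P_g$, the correct predictions at level $v$ have mass at least $\gamma t_g(v)$. The wrong ones have mass at most $\beta_g(v)+(Bt(v))_g=\gamma v\,t_g(v)$. So the accuracy at this level is at least $1/(1+v)$.

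**Step 4: Its error.** Default predictions contribute at most $\mathbb EV$ to $\mathbb E[1-C]$. Under $\mathbb P_g$, the predictions taken from $f$ at level $v$ have mass
$$\gamma t_g(v)+(Bt(v))_g\le(1+v)\,\gamma t_g(v).$$
Each has $1-C=v/(1+v)$. By (6), their total contribution to $\mathbb E_g[1-C]$ is at most
$$\sum_v\gamma v\,t_g(v)\le\mathbb P_g(h(X)\ne Y)+\gamma\xi.$$
Averaging over $g$ gives $\mathbb E[1-C]\le\mathrm{Err}(h)+2H^2/\gamma+3\xi$. Lemma 2.2 completes the construction. Taking $h$ to be a Bayes classifier and using (2) gives (4). ∎

### A.4 Proof of Proposition 4.3

Each class is its own group, and the inputs are $x_0,x_1,x_2,x_3,x_*$. Class 1 is uniform on $\{x_0,x_1\}$. Class 2 puts mass $\theta$ on $x_0$, mass $\gamma$ on $x_2$, mass $\gamma\xi$ on $x_3$, and the rest on $x_*$. Class 3 is the same with $x_2$ and $x_3$ exchanged. Predicting $k$ at $x_k$ for $k=1,2,3$, and abstaining elsewhere, satisfies Definition 4.1.

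Let $\pi_2=\pi_3\to0$, so that $\mathrm{Err}^*\to0$. At $x_0$ we eventually have $q_1=0$, while $q_2=q_3\to2\theta$. At $x_1$ all $q_g$ vanish. The other inputs have vanishing probability, so by Cauchy–Schwarz they contribute $o(1)$ to $H$. Thus $H^2\to\theta/2$.

Take a class-calibrated predictor and put $u=\max\{\xi,\theta/\gamma\}/8$. Let $A$ and $B$ be the masses of correct and wrong predictions on $\{C\ge1-u\}$ under the measure $\mathbb P_2+\mathbb P_3$. Let $\varphi=\mathbb P(C\ge1-u\mid X=x_0)$. Calibration gives $A\ge(1/u-1)B$. Checking each input and label gives
$$A\le B/\xi,\qquad A\le2\gamma+B,\qquad B\ge\theta\varphi.$$
If $u=\xi/8$, the first inequality forces $B=0$. Otherwise, the second gives $B\le2\gamma/(1/u-2)\le4\gamma u=\theta/2$. In both cases $\varphi\le1/2$. Hence the error on class 1 is $\mathbb E_1[1-C]\ge u/4$, and $\pi_1\to1$. ∎

### A.5 Proof of Theorem 4.4

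Randomized classifiers are covered by appending the seed to the input.

**Necessity in (a).** Let $f_{yk}(c)$ be the density of $\mathbb P_y(\hat Y=k,\ C\in dc)$ with respect to a common measure, and let $f_y=f_{y1}+f_{y2}$. Calibration says $f_{yy}=cf_y$. Therefore
$$f_{11}f_{21}=c(1-c)f_1f_2=f_{12}f_{22}.\tag{7}$$
So $M=\int\sqrt{f_{1k}f_{2k}}$ does not depend on $k$. We have $\mathbb E_1[e^{-\ell}\mid\hat Y=k,C]=f_{2k}/f_{1k}$. Conditional Jensen and Cauchy–Schwarz now give
$$\underline m(A_k)=\mathbb E_1[e^{-\ell/2}\mathbf 1_{A_k}]\le M\le\overline m(A_k),\qquad k=1,2.\tag{8}$$
This implies (5).

**Sufficiency in (a).** Under (5), the intervals $[\underline m(A_k),\overline m(A_k)]$ share a point $M\ge\rho/2>0$. Choose $\theta_k\in[0,1]$ with $(1-\theta_k)\underline m(A_k)+\theta_k\overline m(A_k)=M$. On $A_k$, erase the input with probability $\theta_k$ and keep only $k$. For the retained observation, the geometric mean of the two class measures has mass $M$ on each side.

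On side $k$, let $Z_k$ be the square root of the retained observation's likelihood ratio in favor of class $k$. Let $\nu_k$ be its law under the normalized geometric mean measure on that side. Then $\{\hat Y=k,\ Z_k\in dz\}$ has probability $Mz\,\nu_k(dz)$ under class $k$, and $Mz^{-1}\nu_k(dz)$ under the other class.

Having observed one of $Z_1,Z_2$, draw the other independently from its law $\nu_1$ or $\nu_2$. With respect to $M\,\nu_1\otimes\nu_2$, correct and wrong predictions have densities $z_1$ and $1/z_2$ under class 1. Under class 2, they have densities $z_2$ and $1/z_1$. The odds of being correct are $z_1z_2$ in both cases. So $C=Z_1Z_2/(1+Z_1Z_2)$ is class-calibrated.

**Part (b).** Put $\Phi(A)=\underline m(A)+\overline m(A)$. Condition (5) says $\Phi(A_1)\ge\rho$ and $\Phi(A_2)\ge\rho$. The function $t\mapsto\Phi(\{\ell\le t\})$ is continuous and nondecreasing from $0$ to $1+\rho$, and $t\mapsto\Phi(\{\ell>t\})$ runs the other way. Both are at least $\rho$ at a threshold that halves $\underline m$. This gives the interval $[t_-,t_+]$, where $t_-$ is the least $t$ with $\Phi(\{\ell\le t\})\ge\rho$.

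Every class-calibrated predictor has $\overline m(A_k)\ge\rho/2$ for both $k$. Its error on each class is thus at least $\rho^2/4$, which proves the lower bound. If $t^*\in[t_-,t_+]$, the rest of (b) is immediate. By symmetry, assume $t^*<t_-$.

Given a class-calibrated predictor, choose $t$ with $\mathbb P_1(\ell\le t)=\mathbb P_1(A_2)$. By the Neyman–Pearson lemma, among sets of this $\mathbb P_1$-mass, $\{\ell\le t\}$ maximizes both $\mathbb P_2$ and $\underline m$. So $\Phi(\{\ell\le t\})\ge\Phi(A_2)\ge\rho$, and $t\ge t_-$. The error of $h_t$ is nondecreasing for $t\ge t^*$. Hence
$$\mathrm{Err}\ge\mathrm{Err}(h_t)\ge\mathrm{Err}(h_{t_-}).\tag{9}$$

For the upper bound, let $A_1,A_2$ be the regions of $h_{t_-}$, and let $e_1,e_2$ be its errors on the two classes. By continuity, $\underline m(A_1)=\overline m(A_2)$. Thus
$$e^{t_-/2}e_2\le\underline m(A_1)=\sqrt{e_1(1-e_2)}\le e^{t_-/2}(1-e_2).$$
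So $e_2\le1/2$, and then $e_1\le2\rho^2$. Finally, $\pi_2e_2\le\pi_2\mathbb P_2(\ell>t^*)\le\mathrm{Err}^*$.

**Part (c).** An optimal predictor has equality in (9). Since $\ell$ has no atoms and $t_->t^*$, this forces $A_2=\{\ell\le t_-\}$ almost surely. Then (8) gives $\underline m(A_1)=M=\overline m(A_2)$.

Equality in Jensen's inequality gives $e^{\ell}=(f_{11}/f_{21})(C)$ on $A_1$. Equality in Cauchy–Schwarz gives $f_{22}/f_{12}=\mathbb P_2(A_2)/\mathbb P_1(A_2)$. By (7), all four densities are positive at almost every confidence used on $A_1$. There,
$$\Big(\frac C{1-C}\Big)^2=\frac{f_{11}f_{22}}{f_{12}f_{21}}=e^{\ell}\,\frac{\mathbb P_2(A_2)}{\mathbb P_1(A_2)}.\qquad∎$$

### A.6 Proof of Theorem 5.1

Write $\lambda=1/(2\sigma^2)$, so the density $p_y$ is proportional to $e^{-\lambda|x-\mu_y|^2}$. For $b\ge0$, we have $\mathbb P_y(|X-\mu_y|\ge b)=e^{-\lambda b^2+o(\lambda)}$.

**Necessity.** Take predictors attaining $r$, with class errors $e_y$, and fix $s$. Let $A_y$ and $B_y$ be the $\mathbb P_y$-masses of correct and wrong predictions on $\{C\ge1-e^{-\lambda s^2}\}$. Calibration gives
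$$A_y\ge(e^{\lambda s^2}-1)B_y.\tag{10}$$
Pass to a subsequence along which $-\lambda^{-1}\log B_y\to b_y^2$ and $-\lambda^{-1}\log A_y\to m_y$ in $[0,\infty]$. Then $b_y\ge\max\{r_y,s\}$. Define
$$\varphi_k(x)=\mathbb P(\hat Y=k,\ C\ge1-e^{-\lambda s^2}\mid X=x).$$
Markov's inequality applied to $1-C$ gives $\mathbb E_k[1-\varphi_k]\le(1+e^{\lambda s^2})e_k$. Also $\mathbb E_y\varphi_k\le B_y$ for $y\ne k$.

Suppose (iii) fails. Then the open balls $B(\mu_k,\sqrt{r_k^2-s^2})$ and $B(\mu_y,b_y)$ contain a common closed ball. On it, $\varphi_k$ or $1-\varphi_k$ has Lebesgue average at least $1/2$. For large $\lambda$, this contradicts one of the last two bounds. So (iii) holds. In particular, $b_y<\infty$ for every $y$ other than a chosen maximizer $k^*$ of $r$.

Take any $k$ with $b_k<\infty$. By (10), $m_k\le b_k^2-s^2$. Let $Q$ have density $\varphi_kp_k/A_k$ and mean $z$. Since $\varphi_k\le1$,
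$$\lambda|z-\mu_k|^2\le\mathrm{KL}(Q\,\|\,N(\mu_k,\sigma^2I))\le-\log A_k.$$
Since $\log(p_y/p_k)$ is affine, Jensen's inequality gives, for $y\ne k$,
$$\frac{B_y}{A_k}\ge\mathbb E_Q\frac{p_y}{p_k}\ge\exp\big(-\lambda(|z-\mu_y|^2-|z-\mu_k|^2)\big).$$
The means $z$ are bounded. A limit point satisfies
$$|z-\mu_k|^2\le m_k,\qquad|z-\mu_y|^2-|z-\mu_k|^2\ge b_y^2-m_k.$$
Lift it in the extra coordinate to a point $z_k$ with $|z_k-\mu_k|^2=m_k$. The differences of squared distances do not change, so (i) and (ii) hold. Applying this to some $k\ne k^*$ shows $b_{k^*}<\infty$. The argument therefore applies to $k^*$ as well.

**Sufficiency.** Use the seed to append an independent $N(0,\sigma^2)$ coordinate to $X$. Fix $\delta>0$. Put $s_j^2=j\delta$ for $0\le j\le J$, where $J$ is the largest index with $s_J<\max_yr_y$. (The case $r=0$ is trivial.)

For $j\ge1$, take radii $b_{yj}$ and points $z_{kj}$ satisfying (i)–(iii) at $s_j$. Moving $z_{kj}$ away from the hyperplane increases its distance to every mean. So we may assume equality in (i). Define a predictor as follows.

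1. Draw $(k,j)$ uniformly with $1\le j\le J$. If $|X-z_{kj}|\le1/\lambda$, output $k$ at level $j$.
2. Otherwise, find the largest $j\ge1$ such that $|X-\mu_k|^2<r_k^2-s_j^2$ for some $k$. Output such a $k$ at level $j$.
3. If there is no such $j$, output any label at level 0.

Report $C=0$ at level 0, and $C=1-e^{-\lambda(s_j^2-\delta/2)}$ at level $j\ge1$.

Under class $y$, the correct predictions at level $j\ge1$ have mass at least $e^{-\lambda(b_{yj}^2-s_j^2)-o(\lambda)}$, by rule 1. The wrong ones have mass at most $e^{-\lambda b_{yj}^2+o(\lambda)}$, by (ii) and (iii). So the predictor is conservative for large $\lambda$.

It remains to bound $\mathbb E_y[1-C]$. Rule 1 sends mass at most $e^{-\lambda(r_y^2-s_j^2)+o(\lambda)}$ to level $j$, because $b_{yj}\ge r_y$. If rule 2 or 3 selects level $j$, maximality of $j$ (or of $J$) gives $|X-\mu_y|^2\ge r_y^2-s_j^2-\delta$. Multiplying these masses by $1-C$ and summing over levels gives
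$$\mathbb E_y[1-C]\le e^{-\lambda(r_y^2-2\delta)}$$
for large $\lambda$. Apply Lemma 2.2, and let $\delta\to0$ slowly. ∎

### A.7 Proof of Corollary 5.2

**Part (a).** Let $\Delta_{ky}=|\mu_k-\mu_y|$, and define
$$u_{ky}=\frac{\Delta_{ky}}2+\frac{\alpha_y-\alpha_k}{2\Delta_{ky}},\qquad t=\min_{k\ne y}\,(\alpha_k+u_{ky}^2).$$
Then $u_{ky}+u_{yk}=\Delta_{ky}$ and $\alpha_k+u_{ky}^2=\alpha_y+u_{yk}^2$. The assumption gives $0<u_{ky}\le\Delta_{ky}/\sqrt2$. For the pair attaining $t$, integrate $\min\{\pi_kp_k,\pi_yp_y\}$ near the point of the segment $[\mu_k,\mu_y]$ at distance $u_{ky}$ from $\mu_k$. This gives $\mathrm{Err}^*\ge e^{-\lambda t-o(\lambda)}$.

It now suffices to attain $r_y=\sqrt{(t-\alpha_y)_+}$. We have $r_k\le u_{ky}$. Considering the closest pair gives $t\le\max_y\alpha_y+\Delta^2/4<\Delta^2$, so every $r_y<\Delta$.

Take $b_y=\max\{r_y,s\}$ and $z_k=\mu_k$. Conditions (i) and (ii) hold. Condition (iii) follows from $r_k+r_y\le\Delta_{ky}$ when $b_y=r_y$. When $b_y=s$, it follows from $\sqrt{r_k^2-s^2}+s\le\sqrt2\,r_k\le\Delta_{ky}$.

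For sharpness, take two classes with $\alpha_1=0$ and $(\sqrt2-1)\Delta^2<\alpha_2<\Delta^2$. Then $\mathrm{Err}^*=e^{-\lambda u_{12}^2+o(\lambda)}$ with $u_{12}^2>\Delta^2/2$. But Theorem 4.4(b) gives $\mathrm{Err}_{\rm cal}\ge\rho^2/4=e^{-\lambda\Delta^2/2}/4$.

**Part (b).** We show that $(r_1,0,0)$ is attainable exactly when $r_1^2\le2\Delta(D-\Delta)$. The necessity argument in A.6 applies along any sequence $\sigma\to0$, so this proves the claim.

For necessity, we may assume $r_1^2\ge2\Delta^2$, since $D\ge2\Delta$. Take $s^2=r_1^2-\Delta^2$, and suppose by symmetry that $b_2\le b_3$. By (i) and (ii),
$$\Delta\le s\le b_2\le b_3\le|z_2-\mu_3|\le\Delta+\sqrt{b_2^2-s^2}.$$
Hence $b_2\ge(s^2+\Delta^2)/(2\Delta)=r_1^2/(2\Delta)$. Condition (iii) gives $\Delta+r_1^2/(2\Delta)\le D$, as required.

For sufficiency, let $r_1^2=2\Delta(D-\Delta)$, which is at most $D^2/2$. Given $s<r_1$, set $b=s$ if $s\le\Delta$, and $b=(s^2+\Delta^2)/(2\Delta)$ otherwise. Take $b_1=r_1$, $b_2=b_3=b$, and $z_1=\mu_1$. Obtain $z_2$ by moving $\mu_2$ a distance $(b-\Delta)_+$ directly away from $\mu_3$, and define $z_3$ symmetrically. Then
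$$|z_2-\mu_2|^2=b^2-s^2,\qquad|z_2-\mu_3|\ge b,\qquad|z_2-\mu_1|\ge D\ge r_1,$$
and likewise for $z_3$. By the AM–GM inequality,
$$\sqrt{r_1^2-s^2}+b\le\frac{r_1^2-s^2+\Delta^2}{2\Delta}+\frac{s^2+\Delta^2}{2\Delta}=D.$$
This is (iii), and it also gives (ii) for $z_1$. ∎

## B Limitations

**Scope of the Bounds:** The lower bounds in Theorem 3.2 need no assumption. For more than two classes, the matching upper bound needs easy inputs, and Proposition 4.3 shows that $H$ alone cannot determine the cost without them. Section 5 removes that assumption only for Gaussian classes, and only at the level of exponents. It also concerns exact calibration, so small positive calibration errors can permit better exponents.

**Use in Practice:** The optimal predictors are randomized and deliberately discard some correct predictions. They describe what the metric demands, and may not be desirable to deploy. We ran no experiments, and we do not claim that our floor accounts for the particular residual errors reported in [1].
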